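# ROBUST GENERALIZATION CAN REQUIRE LARGE WEIGHT NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial training produces networks with a large product of Frobenius norms, and this product has been proposed as a cause of poor robust generalization. We prove that it can be a prerequisite for robust generalization. We consider data in $[-1,1]^q$ that are robustly classified by some three-layer ReLU network of polylogarithmic $\|\cdot\|_{1,\infty}$-norm. Risk is measured by the ramp loss with margin one, and the learner may output a ReLU network of any depth and width. Without an adversary, a polylogarithmic sample size and norm product suffice. Against $\ell_2$ attacks of radius $1\le\epsilon\le c\sqrt{q/\log q}$, the product needed in the worst case is $\epsilon$, up to logarithmic factors. Against $\ell_\infty$ attacks of fixed radius $\epsilon\le 4/5$, there is a threshold at $\sqrt q$. It persists when the target has only $s\ll q$ nonzero weights, so that its own product is at most about $\sqrt s$. Above the threshold, polylogarithmically many samples suffice. Below it, every algorithm needs nearly $s$ samples in the worst case. This holds for $s$ above a fixed power of $\log q$, with arbitrarily small losses in the exponents.

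## 1 INTRODUCTION

Adversarial training (Madry et al. (2018)) can fit the perturbed training set almost perfectly and still leave a large robust test error. In standard training, generalization is often explained by the size of the weights. For a depth-$d$ network, the Rademacher complexity is controlled by the product $\prod_{l=1}^d\|W_l\|_F$ divided by the margin (Neyshabur et al. (2015); Golowich et al. (2018)).

Xiao et al. (2026) bound the adversarial Rademacher complexity of deep networks in terms of the same product. They observe that it is much larger after adversarial training, and they identify it as a reason for the robust generalization gap. The open problems in an early version of their paper ask why adversarial training enlarges the norms, whether successful regularizers work by reducing them, and how to design algorithms that control them.

Behind these questions lies an expectation: if a robust network of small norm exists, a good learner should return a network of small norm. Upper bounds on Rademacher complexity cannot test this expectation, and neither can lower bounds, since they concern the worst network in a class. One needs a lower bound for all learners with a given norm budget. The difficulty is that a norm budget limits neither width nor depth. A network with bounded norm product can have arbitrarily many parameters and a first layer of full rank.

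In this paper, we prove such a lower bound and match it. Suppose that the target is a three-layer network with $s$ nonzero weights and polylogarithmic $\|\cdot\|_{1,\infty}$-norm, the input dimension is $q$, and the attack is $\ell_\infty$ with fixed radius at most $4/5$. For the ramp loss, and for $s$ between a fixed power of $\log q$ and $q$, the worst-case sample complexity under norm budget $M$ is

$$
m^*(M)\approx\begin{cases}\infty & M\ll\sqrt s,\\ s & \sqrt s\ll M\ll\sqrt q,\\ \text{at most }\operatorname{polylog}(q) & M\gg\sqrt q.\end{cases}
$$

Corollary 1 gives the precise statement. Our contributions are the following.

1. We identify a mechanism that makes robust networks large in norm at every depth and width. On one explicit distribution, the smallest product that achieves robust ramp risk $1/4$ grows linearly with the $\ell_2$ radius, up to logarithmic factors. No faster growth is possible for the targets we consider.

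2. We show that under $\ell_\infty$ attacks, a sample-efficient learner must pay for a large norm even when a robust network of small norm exists. For $s=q^{0.1}$, the target has product about $q^{0.05}$. Allowing the learner $q^{0.49}$ still leaves it needing nearly $s$ samples, while $q^{0.51}$ reduces this to $\operatorname{polylog}(q)$.

These are worst-case results on constructed distributions. They do not say that weight decay is harmful on image data. They show that reducing the Frobenius product cannot be a general principle for robust generalization.

## 2 PRELIMINARIES

### 2.1 WEIGHT NORMS AND ROBUST RISK

**Hypothesis Class.** A *network* is a function $f(x)=W_d\rho(W_{d-1}\cdots\rho(W_1x)\cdots)$ together with its weights, where $\rho$ is the ReLU. The depth $d\ge2$ and the widths are arbitrary. We write

$$\mathsf W(f)=\prod_{l=1}^d\|W_l\|_F .$$

**Robust Risk.** Data are drawn from a distribution $\mathcal D$ on $[-1,1]^q\times\{\pm1\}$. Let $\phi(t)=\min\{1,\max\{0,1-t\}\}$ be the ramp loss, and define

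$$\tilde\ell(f,x,y)=\max_{\|x'-x\|_p\le\epsilon}\phi(yf(x')),\qquad \tilde R(f)=\mathbb E_{\mathcal D}\,\tilde\ell(f,x,y).$$

Using margin $\gamma$ in place of one replaces $\mathsf W(f)$ by $\mathsf W(f)/\gamma$. Some margin is needed in any lower bound on norms, because the 0-1 loss is invariant under rescaling. The Euclidean radius of the attack is $r=\epsilon\max\{1,q^{1/2-1/p}\}$.

**Target Class.** Let $\|W\|_{1,\infty}$ be the largest $\ell_1$-norm of a row of $W$. For $\kappa\ge1$, let $\mathcal G(\kappa)$ be the set of depth-three networks with $\prod_l\|W_l\|_{1,\infty}\le\kappa$. Let $\mathcal G_s(\kappa)$ consist of those with at most $s$ nonzero weights. A distribution is *realizable* by a class if $\tilde R(f)=0$ for some member $f$.

A *learner* is a possibly randomized map from $m$ i.i.d. examples to a network, with no computational restriction. We make the usual measurability assumptions. Logarithms are natural unless a base is shown.

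### 2.2 THREE INEQUALITIES

Below, $\sigma_i$ and the entries of $\sigma^{(i)}$ are independent uniform signs.

**Proposition 1** (Layer peeling; Bartlett & Mendelson (2002)). *If $\|z_i\|_\infty\le B$ for $i\le k$, then*

$$\mathbb E\sup_{f\in\mathcal G(\kappa)}\frac1k\sum_{i=1}^k\sigma_if(z_i)\le4\kappa B\sqrt{2\log(2q)/k}.$$

**Proposition 2** (Vector contraction; Maurer (2016)). *If $|\xi_i(\delta)-\xi_i(\delta')|\le\|A_i(\delta-\delta')\|_2$ on a bounded set of vectors $\delta$, then*

$$\mathbb E\sup_\delta\sum_i\sigma_i\xi_i(\delta)\le\sqrt2\,\mathbb E\sup_\delta\sum_i\langle\sigma^{(i)},A_i\delta\rangle.$$

**Proposition 3** (Convex Poincaré inequality; Boucheron et al. (2013), Theorem 3.17). *If $X$ has independent coordinates in $[-3,3]$, and $F$ is convex and $\beta$-Lipschitz in the Euclidean norm, then $\operatorname{Var}F(X)\le36\beta^2$.*

## 3 RELATED WORK

**Adversarial Rademacher Complexity.** This quantity was introduced by Khim & Loh (2018) and Yin et al. (2019). It was bounded for two layers by Awasthi et al. (2020) and for deep networks by Xiao et al. (2026). Xiao et al. (2024) obtain logarithmic dependence on width and dimension using entrywise $\ell_1$-norms. These bounds give sample sizes at which small norms guarantee a small gap. We ask what happens with fewer samples.

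**Robustness and Model Size.** Robust interpolation of noisy labels needs many parameters (Bubeck & Sellke (2021)). Robust classification can need much more complex models than standard classification (Nakkiran (2019); Li et al. (2022)). In these results a small robust model does not exist, whereas in Theorem 3(a) it does. Attacks that exploit the kernel of a narrow first layer appear in Egosi et al. (2025). Our networks need not have such a kernel.

**Improper Robust Learning.** The closest work is Montasser et al. (2019), who construct a class that no proper algorithm learns robustly. We borrow their device of hiding a random part of a larger distribution. Their class is built for the purpose. Our lower bound applies to all ReLU networks whose norm is within a polynomial factor of the target's. Montasser (2026) and Hanneke & Shaeiri (2026) show that aggregating robust empirical risk minimizers learns VC classes with linear sample complexity. The averaging step of Theorem 1 is a real-valued version of their idea.

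**Tools.** We use a regularized form of Lewis weights (Lewis (1978); Cohen & Peng (2015)), and a Fourier argument against two-layer networks in the spirit of Eldan & Shamir (2016). The target in Theorem 3 is assembled from known ingredients of probabilistic proof checking:

- interpolation through prescribed points (Arora et al. (1998));
- quotient certificates (Ben-Sasson & Sudan (2008); Papamanthou et al. (2013));
- line tests and their subsampling (Rubinfeld & Sudan (1996); Goldreich & Sudan (2006));
- evaluation over an extension field from a subfield table (Bhargava et al. (2022)).

## 4 THE WEIGHT NORM OF A ROBUST NETWORK

We first bound the norm that a learner needs.

**Theorem 1** (Upper Bound). *Let $1\le p\le\infty$, $\epsilon\ge0$ and $0<\eta\le1$. There is a learner that uses $\mathcal O(\kappa^2(1+\epsilon)^2\log(2q)/\eta^2)$ samples and outputs a depth-three network $f$ with*

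$$\mathsf W(f)\le\frac{7\kappa^2(1+r)}{\eta}\qquad\text{and}\qquad\mathbb E\tilde R(f)\le\eta$$

*on every distribution realizable by $\mathcal G(\kappa)$.*

The learner averages networks fitted to halves of the sample. It then keeps about $\kappa^2(1+r)^2/\eta^2$ neurons of the second hidden layer and rebalances the weights. For $\epsilon=0$ the resulting norm does not depend on $q$. The next theorem shows that the factor $r$ is necessary.

**Theorem 2** (Lower Bound for $\ell_2$ Attacks). *There are universal constants $c,C>0$ such that, for all large $q$, one distribution has both of the following properties for $p=2$ and every $0\le\epsilon\le c\sqrt{q/\log q}$.*

*(a) It is realizable by $\mathcal G(C\log^2q)$, and by a network with $\mathsf W(f)\le C(1+\epsilon)\log^{5/2}q$.*

*(b) Every network, of any depth and width, with $\tilde R(f)\le1/4$ has $\mathsf W(f)\ge\epsilon/25$.*

We outline the argument here. Complete proofs of all results are in Appendix A.

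**Step 1: Redundant Features.** The input is divided into blocks of logarithmic length. In every block, the product of the signs equals the label. A standard classifier can read one block, and a robust classifier can take a vote among $\mathcal O(1+\epsilon^2)$ blocks.

**Step 2: The First Layer.** The adversary cancels the random part of the input along the top $H\asymp\epsilon^2$ singular directions of $W_1$. On the remaining directions, $W_1$ has operator norm at most $\|W_1\|_F/\sqrt H$.

**Step 3: The Second Layer.** A pair of first-layer neurons cannot distinguish either class from a product distribution. Second moments of $W_2\rho(W_1x')$ involve only such pairs. Hence this vector lies within $\mathcal O(\|W_2\|_F\|W_1\|_F/\sqrt H)$ of a point that does not depend on the label. The later layers must amplify this small difference to the full margin.

Remark: Theorems 2 and 3 use only a representation $f(x)=G(W_2\rho(W_1x))$ and the quantity

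$$\mu(f)=\operatorname{Lip}(G)\,\|W_2\|_F\|W_1\|_F\le\mathsf W(f). \tag{1}$$

They therefore allow biases and an arbitrary Lipschitz architecture above the second matrix. Moreover, $\|W_1\|_F/\sqrt H$ enters only as a bound on the $(H+1)$-st singular value of $W_1$. A narrow first layer is the special case in which that value is zero.

## 5 LEARNING UNDER A NORM BUDGET

### 5.1 SETTING

In Theorem 2, no robust network of small norm exists. We now assume that one does. Let $p=\infty$ and take the target from $\mathcal G_s(\kappa)$. By Lemma 1 below, it has a representation with $\mathsf W\le\kappa\sqrt s$. Theorem 1 instead returns a network with norm of order $\kappa^2\sqrt q$, and we ask whether this inflation can be avoided.

Let $m^*(M)$ be the smallest sample size at which some learner, always outputting a network with $\mathsf W(f)\le M$, achieves $\mathbb E\tilde R(f)\le1/4$ on all distributions realizable by $\mathcal G_s(\kappa)$.

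### 5.2 A LOWER BOUND FOR ALL LEARNERS

**Theorem 3** (Lower Bound for $\ell_\infty$ Attacks). *Let $p=\infty$, and fix $0<\epsilon\le4/5$ and $0<\alpha<1/2$. There are constants $C_1,C_2$, depending only on $\alpha$, such that the following holds for $\kappa=\log^{C_1}q$ and all integers $\log^{C_2}q\le s\le q$.*

*(a) Suppose a learner uses $m\le s^{1-\alpha}$ samples and always outputs a network with $\mathsf W(f)\le q^{1/2-\alpha}$. Then, on some distribution realizable by $\mathcal G_s(\kappa)$,*

$$\mathbb E\tilde R(f)\ge\tfrac12-o(1).$$

*(b) On some distribution realizable by $\mathcal G_s(\kappa)$, every network with $\mathsf W(f)\le s^{1/2-\alpha}$ has $\tilde R(f)\ge\frac12-o(1)$.*

*The networks may have any depth and width. The terms $o(1)$ tend to zero as $q\to\infty$, uniformly in $s$ and the learner.*

The labels in these distributions are balanced, so $1/2$ is the risk of a constant prediction. The proof has three parts.

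**Step 1: Small Norm Means Few Bits.** We encode each bit as the sign product of a block. Under a suitable $\ell_\infty$ attack, a network with $\mathsf W(f)\le M$ effectively reads a fixed set of about $M^2$ bits.

**Step 2: Certificates.** An example contains a point $b$ and the table of a random polynomial $P$, and its label says whether $P(b)=0$. Positive examples include a certificate. In negative examples the certificate is blank, and the adversary can forge it. There are nearly $q$ possible points $b$. A network that reads $t$ bits can detect forgeries for at most $t$ of them.

**Step 3: A Hidden Target.** For any choice of nearly $s$ points, a network with $s$ weights detects all forgeries at those points. The certificates do not depend on this choice. A learner that has seen few of the points must therefore protect a constant fraction of all possible points, which forces $M^2$ to be nearly $q$.

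### 5.3 COMPARISON OF THE BOUNDS

**Corollary 1.** *In the setting of Theorem 3, for all large $q$:*

| Norm budget | Robust sample complexity |
|---|---|
| $M\le s^{1/2-\alpha}$ | $m^*(M)=\infty$ |
| $s^{1/2+\alpha}\le M\le q^{1/2-\alpha}$ | $s^{1-\alpha}\le m^*(M)\le s^{1+\alpha}$ |
| $M\ge q^{1/2+\alpha}$ | $m^*(M)=\mathcal O(\kappa^2\log q)$ |

*With $\epsilon=0$ instead, $\mathcal O(\kappa^2\log q)$ samples suffice for every $M\ge28\kappa^2$.*

**Algorithm-Independent Factors.** Xiao et al. (2026) split their bound into a size-dependent factor, which they regard as unavoidable, and the norm product, which depends on the algorithm. In the middle row, dependence on size is indeed unavoidable, whatever regularizer is used. In the last row it disappears.

**Algorithm-Dependent Factors.** The two factors thus trade against each other: removing the dependence on size requires raising the Frobenius product. The choice of norm matters here. The function returned in Theorem 1 also has a representation in $\mathcal G(\kappa)$, so its $\|\cdot\|_{1,\infty}$-product need not grow at all.

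## 6 CONCLUSION

For three-layer targets with polylogarithmic $\|\cdot\|_{1,\infty}$-norm, we determined the exponent of the Frobenius product needed for small robust ramp risk in the worst case. Robustness can force a large product because a classifier must combine many redundant features. Under $\ell_\infty$ attacks, learning can force a larger one, because a small sample does not reveal which features are enough.

## A PROOF OF THE THEOREMS

### A.1 PROOF OF THEOREM 1

By homogeneity, the functions in $\mathcal G(\kappa)$ are exactly those of the form

$$f=\kappa\sum_ja_jg_j,\qquad g_j(x)=\rho\Big(\sum_lv_{jl}\,\rho(w_l^Tx)\Big),\qquad\|a\|_1,\|v_j\|_1,\|w_l\|_1\le1. \tag{2}$$

In particular, they form a convex set.

**Lemma 1** (Rebalancing). *If the sum over $j$ in (2) has $h$ terms, then $f$ has a depth-three representation with $\mathsf W(f)\le\kappa\sqrt h$.*

Proof: Let $p_l=\sum_j|a_jv_{jl}|$, so that $\sum_lp_l\le1$. Delete the neurons with $p_l=0$. Use the weights $\sqrt{p_l}\,w_l$, $|a_j|v_{jl}/\sqrt{p_l}$ and $\kappa\operatorname{sign}(a_j)$ in the three layers. The function is unchanged. Each of the first two layers has squared Frobenius norm at most $\sum_lp_l$, and the third has at most $\kappa^2h$. □

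**Step 1: Averaging.** Let $k=\lceil512\kappa^2(1+\epsilon)^2\log(2q)/\eta^2\rceil$ and $m=2k-1$. For each set $I$ of $k$ examples, choose $f_I\in\mathcal G(\kappa)$ with zero robust loss on them, by a rule that ignores their order. This is possible almost surely; otherwise take $f_I=0$. Let $\bar f\in\mathcal G(\kappa)$ be the average of all the $f_I$.

For the analysis, draw $2k$ examples. Let $\bar f_i$ be the average built without example $i$, and let $z_i$ minimize $y_i\bar f_i$ on the ball around $x_i$. Put $\ell_i(f)=\max\{0,1-y_if(z_i)\}$. By exchangeability, $\mathbb E\tilde R(\bar f)\le\mathbb E\frac1{2k}\sum_i\ell_i(\bar f_i)$.

Each $\ell_i$ is convex, and $\ell_i(f_I)=0$ for $i\in I$. For a uniform $k$-subset $I$ of $[2k]$, this gives

$$\frac1{2k}\sum_i\ell_i(\bar f_i)\le\mathbb E_I\frac1k\sum_{i\notin I}\ell_i(f_I)\le\mathbb E_I\sup_{f\in\mathcal G(\kappa)}\frac1k\Big(\sum_{i\notin I}\ell_i(f)-\sum_{i\in I}\ell_i(f)\Big).$$

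The points $z_i$ do not depend on $I$. Generate $I$ by pairing the indices at random and choosing one from each pair by a fair sign. Given the pairing, the last expression is at most a sum of two Rademacher averages over $k$ fixed points. By scalar contraction and Proposition 1,

$$\mathbb E\tilde R(\bar f)\le8\kappa(1+\epsilon)\sqrt{2\log(2q)/k}\le\eta/2.$$

**Step 2: Pruning.** Write $\bar f$ as in (2). Draw $\xi_1,\dots,\xi_h$ independently, each equal to $\operatorname{sign}(a_j)g_j$ with probability $|a_j|$ and to zero with the remaining probability. Let $f=\frac\kappa h\sum_i\xi_i$, whose mean is $\bar f$.

Fix $(x,y)$ and put $e(\delta)=y(\bar f-f)(x+\delta)$. Since $|g_j(x)|\le1$, we have $\mathbb E|e(0)|\le\kappa/\sqrt h$. Let $A_j$ have rows $\sqrt{|v_{jl}|}\,w_l^T$. Then $\|A_j\|_F\le1$, and Cauchy–Schwarz gives $|g_j(z)-g_j(z')|\le\|A_j(z-z')\|_2$. Write $A_{(i)}$ for the matrix belonging to $\xi_i$, with $A_{(i)}=0$ if $\xi_i=0$. Symmetrization and Proposition 2 yield

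$$\mathbb E\sup_{\|\delta\|_2\le r}\big(e(\delta)-e(0)\big)\le\frac{2\sqrt2\,\kappa r}{h}\,\mathbb E\Big\|\sum_iA_{(i)}^T\sigma^{(i)}\Big\|_2\le\frac{2\sqrt2\,\kappa r}{\sqrt h}.$$

This supremum is nonnegative, and $\phi$ is nonincreasing and 1-Lipschitz. Pruning therefore increases the expected robust risk by at most $3\kappa(1+r)/\sqrt h$.

**Step 3: The Norm.** Take $h=\lceil(6\kappa(1+r)/\eta)^2\rceil$. The expected risk is at most $\eta$, and Lemma 1 gives $\mathsf W(f)\le7\kappa^2(1+r)/\eta$. □

### A.2 PROOF OF THEOREM 2

In this subsection and the next, $q$ is large and we construct inputs in $[-5,5]^q$, to be rescaled afterwards. Let $L=\lceil1000\log q\rceil$ and $N=\lfloor q/(2L)\rfloor$. Divide the first $NL$ coordinates into $N$ *blocks* of length $L$. The others are the *constant coordinates*.

For $u\in\{\pm1\}^N$, define a random vector $Z_u$ as follows. Its constant coordinates equal 5, and its blocks are independent. Block $j$ is $(\sigma_1U_1,\dots,\sigma_LU_L)$, where the signs are uniform subject to $\prod_i\sigma_i=u_j$, and the $U_i$ are uniform on $[2,3]$ and independent of everything else.

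**Lemma 2** (Concentration of the second layer). *Fix a set of blocks, and let $X_u$ be $Z_u$ with all other coordinates set to zero. Let $g(x)=W_2\rho(c+Vx)$, where $c$ is any vector and $\|Vx\|_2\le\beta\|x\|_2$ for all $x$ supported on these blocks. There is a vector $\bar g$, not depending on $u$, such that for all $u$,*

$$\mathbb E\|g(X_u)-\bar g\|_2\le9\beta\|W_2\|_F.$$

Proof: Delete the other coordinates, so that $\|V\|_{op}\le\beta$ and $\|V\|_F\le\beta\sqrt q$. Define $X$ like $X_u$ but with fully independent signs, and let $\bar g=\mathbb Eg(X)$. Fix an output coordinate $i$, and let $w$ be row $i$ of $W_2$.

*Variance under independent signs.* Split $w=w^+-w^-$ into positive and negative parts. The functions $\langle w^\pm,\rho(c+Vx)\rangle$ are convex and $\beta\|w^\pm\|_2$-Lipschitz. Proposition 3 gives $\operatorname{Var}g_i(X)\le72\beta^2\|w\|_2^2$.

*Characteristic functions.* Block $j$ of $X_u$ has density $1+u_j\prod\sigma_l$ with respect to block $j$ of $X$. For every real $t\ne0$,

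$$|\mathbb E\,\sigma e^{\mathrm it\sigma U}|=|\sin(5t/2)|\cdot\Big|\frac{\sin(t/2)}{t/2}\Big|\le0.996.$$

Here we use the first factor for $|t|\le1/3$ and the second otherwise. At $t=0$ the expectation vanishes. The characteristic functions of the two blocks thus differ by at most $0.996^L\le q^{-4}$. Telescoping over blocks, those of $X_u$ and $X$ differ by at most $q^{-3}$ everywhere.

*Transfer.* Let $\psi$ be 1-Lipschitz on $[-R,R]$ with $\psi(0)=0$. Reflection extends it to a 1-Lipschitz function of period $4R$. By Parseval's identity for $\psi'$ and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $R+2R/\sqrt3\le3R$.

Apply this to $\psi(t)=\rho(c_j+t)-\rho(c_j)$ with $R=3\sqrt q\|V_j\|_2$, for each nonzero row $V_j$. On the cube with coordinates in $[-3,3]$, the function $g_i-g_i(0)$ becomes a series of exponentials $e^{\mathrm i\langle t,x\rangle}$ with absolute coefficient sum at most

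$$9\sqrt q\sum_j|w_j|\|V_j\|_2\le9q\beta\|w\|_2.$$

The sum for $g_i-\bar g_i$ is at most twice this. The sum for $(g_i-\bar g_i)^2$ is therefore at most $324q^2\beta^2\|w\|_2^2$. Hence

$$\mathbb E(g_i(X_u)-\bar g_i)^2\le(72+324/q)\beta^2\|w\|_2^2\le81\beta^2\|w\|_2^2.$$

Sum over $i$ and apply Jensen's inequality. □

Next we describe the networks that read blocks. Let $\bar z_i=\rho(z_i+1)-\rho(z_i-1)-1$, which is $z_i$ clipped to $[-1,1]$. For a set $E$ of coordinates, the product of $|E|$ signs is a function of their sum. Its linear interpolation on $[-|E|,|E|]$ is 1-Lipschitz and takes values in $[-1,1]$. Let $\chi_E(z)$ be its value at $\sum_{i\in E}\bar z_i$. With $\operatorname{sign}(0)=1$,

$$\Big|\chi_E(z)-\prod_{i\in E}\operatorname{sign}(z_i)\Big|\le\sum_{i\in E}(1-|\bar z_i|). \tag{3}$$

**Lemma 3.** *Let $D,S\ge1$. Let $F$ be a linear combination of $n$ terms of the form $1$, $|\bar z_i|$, or $\chi_E$ with $|E|\le D$, with absolute coefficient sum at most $S$. Let $z_0$ be the average of a nonempty set of constant coordinates. Then some $f\in\mathcal G(\mathcal O(D^2S))$, with $\mathcal O(nD)$ neurons in its second hidden layer, satisfies*

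$$f(z)=z_0F(9z/z_0)\quad\text{whenever }z_0>0.$$

*If $z_0$ is a single coordinate, $f$ has $\mathcal O(nD^2)$ nonzero weights.*

Proof: The interpolant above is a constant plus $|E|$ ReLUs, with coefficients at most 2 and thresholds at most $|E|$ in absolute value. So $F$ is a depth-three network with biases. Counting the biases, its rows have $\ell_1$-norms $\mathcal O(1)$, $\mathcal O(D)$ and $\mathcal O(DS)$ in the three layers. Each of its $\mathcal O(nD)$ second-layer neurons has $\mathcal O(D)$ inputs. Multiply every bias by $z_0/9$, carrying this value in one extra neuron per hidden layer, and multiply the output by 9. Homogeneity gives the claim. □

For $z_0\in[1,9]$, passing from $z$ to $9z/z_0$ preserves signs and does not decrease magnitudes. The outer factor $z_0$ does not decrease a positive margin.

Now let $y$ be uniform and $x=Z_{(y,\dots,y)}$. We use the attack radius $\epsilon'=5\epsilon$.

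**Step 1: A Robust Network.** Let $n=\lfloor4\epsilon'^2\rfloor+1$, which is at most $N$ if $c$ is small. Let $F=\frac2n\sum_E\chi_E$, summed over $n$ blocks, and let $z_0$ be the average of all constant coordinates.

An attack changes $z_0$ by at most $\epsilon'\sqrt{2/q}\le4$. In all but at most $\epsilon'^2$ blocks, it moves each coordinate by at most one, so $\chi_E=y$ there. The network of Lemma 3 therefore has robust margin at least $2(1-2\epsilon'^2/n)\ge1$. It lies in $\mathcal G(\mathcal O(L^2))$, and Lemma 1 gives $\mathsf W=\mathcal O(L^2\sqrt{nL})$.

**Step 2: The Attack.** Let $f$ be any network and assume $\epsilon>0$. Put $H=\lfloor\epsilon'^2/72\rfloor$, and let $\Pi$ project onto the top $H$ right singular vectors of $W_1$. Let $X$ be $x$ with its constant coordinates set to zero. The coordinates of $X$ are centered and uncorrelated, so $\mathbb E\|\Pi X\|_2^2\le9H$. The attack $-\Pi X$ is thus admissible with probability at least $7/8$.

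Apply Lemma 2 with $V=W_1(I-\Pi)$ and $\beta=\|W_1\|_F/\sqrt{H+1}$. In the notation of (1), the number $t=G(\bar g)$ satisfies

$$\mathbb E|f(x-\Pi X)-t|\le9\mu(f)/\sqrt{H+1}$$

for both labels. Since $\phi(t)+\phi(-t)\ge1$,

$$\tilde R(f)\ge\frac12-\frac18-\frac{9\sqrt{72}\,\mu(f)}{\epsilon'}.$$

So $\tilde R(f)\le1/4$ implies $\mu(f)\ge\epsilon'/611$.

**Step 3: Rescaling.** Dividing the inputs by 5 restores the radius $\epsilon$ and multiplies the norms by 5. Step 1 gives (a). Step 2 gives $\mathsf W(f)\ge25\epsilon/611\ge\epsilon/25$, which is (b). □

### A.3 PROOF OF THEOREM 3

We work with inputs in $[-5,5]^q$ and radius 4. Multiplying the inputs by $\epsilon/4$ returns to the setting of the theorem. In our working units the learner's norm is only smaller. On returning, the target's norm grows by $4/\epsilon\le\log q$, which is absorbed in $C_1$.

The projection used in A.2 may move single coordinates too far. The next lemma replaces it.

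**Lemma 4** (Regularized Lewis weights). *Let $A\in\mathbb R^{H\times q}$ have rank $H$, and let $\tau>0$. There are $T_0\subset[q]$ with $|T_0|\le H/\tau$ and a matrix $\Lambda$ with $A\Lambda=A$ such that*

$$\|v-\Lambda v\|_2\le\|v\|_2\ \text{ if $v$ vanishes on }T_0,\qquad\sum_{j\notin T_0}\Lambda_{ij}^2\le\tau\ \text{ for all }i.$$

Proof: For $\Sigma=\operatorname{diag}(\lambda)$, minimize $\log\det(A\Sigma^{-1}A^T)+\sum_i\lambda_i$ over $\lambda\in[\tau,\infty)^q$. The objective is at least $\log\det(AA^T)-H\log\|\lambda\|_\infty+\|\lambda\|_\infty$, so a minimizer exists. The matrix

$$\Pi=\Sigma^{-1/2}A^T(A\Sigma^{-1}A^T)^{-1}A\Sigma^{-1/2}$$

is an orthogonal projection of rank $H$, and the $i$-th partial derivative of the objective is $1-\Pi_{ii}/\lambda_i$. At the minimizer, $\Pi_{ii}\le\lambda_i$, with equality on $T_0=\{i:\lambda_i>\tau\}$. Thus $\tau|T_0|\le\operatorname{tr}\Pi=H$.

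Set $\Lambda=\Sigma^{-1/2}\Pi\Sigma^{1/2}$. Then $A\Lambda=A$. If $v$ vanishes on $T_0$, then $v-\Lambda v=\sqrt\tau\,\Sigma^{-1/2}(I-\Pi)v$, which has norm at most $\|v\|_2$. Finally, $\sum_{j\notin T_0}\Lambda_{ij}^2\le\tau\Pi_{ii}/\lambda_i\le\tau$. □

A *pattern* is a string $\pi\in\{-1,+1,*\}^N$. A *completion* replaces each $*$ by a sign. The random input $x(\pi)$ has constant coordinates equal to 5 and independent blocks. Block $j$ is zero if $\pi_j=*$. Otherwise it is $5\sigma$, where $\sigma\in\{\pm1\}^L$ is uniform subject to having product $\pi_j$.

**Lemma 5** (A network of small norm reads few bits). *For every network $f$ and integer $1\le H\le q$, there is $T\subset[N]$ with $|T|\le36HL\log q$ and the following property. If $\pi$ and $\pi'$ have opposite signs at no position of $T$, then*

$$\mathbb E\tilde\ell(f,x(\pi),+1)+\mathbb E\tilde\ell(f,x(\pi'),-1)\ge1-\frac4q-\frac{18\mu(f)}{\sqrt H}.$$

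Proof: Let the rows of $A$ be the top $H$ right singular vectors of $W_1$. Apply Lemma 4 with $\tau=1/(36L\log q)$, and let $T$ be the set of blocks that meet $T_0$.

Let $u$ be a completion of $\pi$. Using the same signs in the nonblank blocks, couple $Z_u$ with $x(\pi)$ so that $\|Z_u-x(\pi)\|_\infty\le3$. Write $Z_u=X+Y$, where $X$ consists of the blocks outside $T$. Then $X$ and $Y$ are independent, and the law of $Y$ depends only on $u$ restricted to $T$.

The adversary plays $z=Z_u-\Lambda X$. Each coordinate of $\Lambda X$ is a sum of independent centered terms, one per block. By Cauchy–Schwarz, the squares of their absolute bounds sum to at most $9L\tau$. Hoeffding's inequality gives

$$\mathbb P(\|\Lambda X\|_\infty>1)\le2q\,e^{-1/(18L\tau)}=2/q.$$

Outside this event, the attack is admissible.

If $v$ vanishes on $T_0$, then $v-\Lambda v\in\ker A$, and so $\|W_1(I-\Lambda)v\|_2\le\|W_1\|_F\|v\|_2/\sqrt H$. Condition on $Y$ and apply Lemma 2 with $c=W_1Y$. We obtain a function $t(Y)$, not depending on $u$, with $\mathbb E|f(z)-t(Y)|\le9\mu(f)/\sqrt H$. For either label,

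$$\mathbb E\tilde\ell(f,x(\pi),y)\ge\mathbb E\phi(y\,t(Y))-\frac2q-\frac{9\mu(f)}{\sqrt H}.$$

Choose completions of $\pi$ and $\pi'$ that agree on $T$. Add the two inequalities and use $\phi(t)+\phi(-t)\ge1$. □

Let $a=\lceil8/\alpha\rceil$. Below, *polylog* means at most $\log^Cq$, where $C$ depends only on $\alpha$ and not on $C_2$. We choose $C_2$ last, so that each such quantity is at most $s^{1/a}$.

**Step 1: The Distributions.** Let $\theta$ be the power of two in $[\log_2q,2\log_2q)$, and let $\mathbb F$ be the field with $\theta^a$ elements. Let $k$ be the largest integer with $|\mathbb F|^k\le q^{1-1/a}$. Then $ak\le\theta$.

Fix $J\subset\mathbb F$ with $|J|=|\mathbb F|/\theta$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $X_1,\dots,X_k$ of degree less than $|J|$ in each variable. Their total degree is less than $|\mathbb F|/a$. Call the elements of $J^k$ *indices*. Evaluations at distinct indices are linearly independent functionals on $\mathcal P$, and

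$$|J|^k\ge q^{(1-1/a)^2}/|\mathbb F|\ge q^{1-\alpha/2}.$$

For an index $b$ and $P\in\mathcal P$ with $P(b)=0$, put

$$R_i=P(b_1,\dots,b_{i-1},X_i,\dots,X_k)-P(b_1,\dots,b_i,X_{i+1},\dots,X_k),\qquad Q_i=\frac{R_i}{X_i-b_i}.$$

These polynomials lie in $\mathcal P$, and $P=\sum_iR_i$. Their value tables on $\mathbb F^k$ form the *certificate*.

Encode elements of $\mathbb F$ as sign strings through a group isomorphism $(\mathbb F,+)\cong\{\pm1\}^{\log_2|\mathbb F|}$. The distribution $\mathcal D_b$ draws a uniform label $y$ and outputs $(x(\pi),y)$, where $\pi$ is chosen as follows.

- If $y=+1$, draw $P\in\mathcal P$ uniformly subject to $P(b)=0$. The pattern lists $b$, the table of $P$ on $\mathbb F^k$, and the certificate.
- If $y=-1$, draw $P\in\mathcal P$ uniformly subject to $P(b)=1$. The pattern lists $b$ and the table of $P$, and has $*$ in all certificate positions.

The length is at most $q^{1-1/a}\cdot\text{polylog}\le N$. We pad with $+1$.

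**Step 2: Most Indices Are Unprotected.** Fix $f$ and $H$, and take $T$ from Lemma 5. Let $T'\subset\mathbb F^k$ be the points whose entry in the table of $P$ meets $T$. The evaluations at $T'$ span a space of dimension at most $|T|$. So for all but at most $|T|$ indices $b$, there is $P_0\in\mathcal P$ that vanishes on $T'$ and has $P_0(b)=1$.

For such $b$, the bijection $P\mapsto P+P_0$ pairs the positive and negative patterns so that they have no opposite signs on $T$. Lemma 5 gives

$$\tilde R_{\mathcal D_b}(f)\ge\frac12-\frac2q-\frac{9\mu(f)}{\sqrt H}\quad\text{for all but at most }36HL\log q\text{ indices }b. \tag{4}$$

**Step 3: A Test for Any $n$ Indices.** Let $n=\lceil s^{1-\alpha/2}\rceil$, and fix indices $b^{(1)},\dots,b^{(n)}$, not necessarily distinct. We build a test that accepts their positive patterns and detects every completion of their negative patterns.

*Extending the tables.* Let $\mathbb K=\mathbb F(\omega)$ be the extension of degree $a$. Its size is polylog. Each $w\in\mathbb K^k$ equals $c_w(\omega)$ for a unique polynomial curve $c_w$ of degree less than $a$ with coefficients in $\mathbb F^k$. Given any table $\Phi:\mathbb F^k\to\mathbb F$, interpolate $\Phi\circ c_w$ on $\mathbb F$ by a polynomial of degree less than $|\mathbb F|$, and let $\hat\Phi(w)$ be its value at $\omega$.

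The value $\hat\Phi(w)$ is additive in $\Phi$ and reads at most $|\mathbb F|$ entries. If $\Phi\in\mathcal P$, then $\deg(\Phi\circ c_w)<|\mathbb F|$, and so $\hat\Phi(w)=\Phi(w)$.

*Passing through the indices.* Let $k'$ be the largest integer with $|\mathbb K|^{k'}\le s^{1-1/a}$, so that $1\le k'\le\theta$. Fix $I\subset\mathbb K$ with $|I|=|\mathbb K|/|\mathbb F|^2$. Then

$$|I|^{k'}\ge s^{(1-1/a)(1-2/a)}/|\mathbb K|\ge s^{1-4/a},$$

and hence $|I|^{k'}\ge n$. Interpolation on $I^{k'}$ gives a polynomial map $\Gamma:\mathbb K^{k'}\to\mathbb K^k$ of total degree at most $\theta|I|$ whose image contains every $b^{(j)}$. Put $\Delta=\theta|\mathbb K|/|\mathbb F|$. Both $\Gamma$ and every $\Phi\circ\Gamma$ with $\Phi\in\mathcal P$ have degree at most $\Delta$, and $2\Delta<|\mathbb K|-1$.

*The checks.* Read a sign string as a point $b$ and tables $P,Q_i,R_i$. A *line* is a pair $(t,v)\in(\mathbb K^{k'})^2$. Writing $w_\lambda=\Gamma(t+\lambda v)$, we say that it *passes* if:

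1. $\hat P(w_\lambda)-\sum_i\hat R_i(w_\lambda)=0$ for all $\lambda\in\mathbb K$;
2. $\hat R_i(w_\lambda)=(w_{\lambda,i}-b_i)\hat Q_i(w_\lambda)$ for all $\lambda$ and $i$;
3. for all $i$, the function $\lambda\mapsto\hat Q_i(w_\lambda)$ is a polynomial of degree at most $\Delta$.

Condition 3 consists of at most $|\mathbb K|$ linear equations for each $i$. A line thus has at most $(2k+1)|\mathbb K|$ equations, which we call *checks*. On a positive pattern, every line passes.

*Soundness.* Take any completion of a negative pattern whose index is $b=\Gamma(t_0)$. We claim that at least a fraction $1/(2|\mathbb K|)$ of the lines fail.

Suppose not, and draw $v,v'$ independently and uniformly. For $\lambda\ne0$, each of $(t_0+\lambda v,v')$ and $(t_0+\lambda v',v)$ is a uniform line. By a union bound, there are $v,v'$ for which all these $2(|\mathbb K|-1)$ lines pass. Put $w(\lambda,\lambda')=\Gamma(t_0+\lambda v+\lambda'v')$.

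On the grid $(\mathbb K\setminus\{0\})^2$, the function $\hat Q_i(w(\lambda,\lambda'))$ has degree at most $\Delta$ along every row and column. Interpolating from $\Delta+1$ rows shows that it agrees on the grid with a polynomial $F_i$ of degree at most $\Delta$ in each variable. Conditions 1 and 2 give

$$P(w(\lambda,\lambda'))=\sum_i\big(w_i(\lambda,\lambda')-b_i\big)F_i(\lambda,\lambda')$$

on the grid. Both sides have degree at most $2\Delta<|\mathbb K|-1$ in each variable, so they are equal as polynomials. At $(0,0)$ this says $P(b)=0$, contradicting $P(b)=1$.

*Keeping few lines.* All the checks together read a set of $N_0\le|\mathbb K|^{k'}\cdot\text{polylog}$ bits. Sample $n_0=16|\mathbb K|N_0$ lines independently. Consider an assignment of these bits that fails at least a fraction $1/(2|\mathbb K|)$ of all lines. By the Chernoff bound, it fails fewer than $n_0/(4|\mathbb K|)$ sampled lines with probability at most $e^{-N_0}$. There are at most $2^{N_0}$ assignments, so one sample works for all of them. Fix it and define

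$$\Psi(u)=1-\frac{8|\mathbb K|}{n_0}\cdot\#\{\text{checks of the sampled lines violated by }u\}.$$

Then $\Psi=1$ on positive patterns. Also, $\Psi\le-1$ on all completions of negative patterns with an index among the $b^{(j)}$.

**Step 4: From the Test to a Network.** Each check is a condition on at most three elements of $\mathbb K$. Each of these is an additive function of polylog many field entries. Expand the indicator of violation in the characters of $(\mathbb K^3,+)$. Since the characteristic is two, it becomes a combination of at most $|\mathbb K|^3$ monomials in $u$, of polylog degree, with coefficients in $[-1,1]$.

Thus $\Psi$ has at most $|\mathbb K|^{k'}\cdot\text{polylog}$ monomials. Its absolute coefficient sum is at most $1+8(2k+1)|\mathbb K|^5$, which is polylog. For each monomial, let $E$ be the union of its blocks and $c_E$ its coefficient. Set

$$F(z)=\sum_E\Big(c_E\,\chi_E(z)-|c_E|\sum_{i\in E}(1-|\bar z_i|)\Big).$$

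Let $u(z)$ list the sign products of the blocks of $z$. By (3), $F(z)\le\Psi(u(z))$, with equality if all block coordinates have magnitude at least one.

Under an attack of radius 4, each coordinate $\pm5$ keeps its sign and has magnitude at least one. So $F=1$ on attacked positive examples. On attacked negative examples, $u(z)$ is a completion of the pattern, so $F\le-1$. The same statements hold at $9z/z_0$, where $z_0\in[1,9]$ is one constant coordinate.

Lemma 3 now gives a network with zero robust risk on every $\mathcal D_{b^{(j)}}$. Its $\|\cdot\|_{1,\infty}$-product is polylog, which fixes $C_1$. It has at most $s^{1-1/a}\cdot\text{polylog}\le s$ nonzero weights. We have shown:

$$\text{for all indices }b^{(1)},\dots,b^{(n)},\quad\frac1n\sum_{j=1}^n\mathcal D_{b^{(j)}}\ \text{ is realizable by }\mathcal G_s(\kappa). \tag{5}$$

**Step 5: Conclusion.** For (a), draw the $n$ indices independently and uniformly, and run the learner on the mixture (5). Condition on the components $j$ used by the training examples, the indices of those components, the examples, and the learner's randomness. This fixes $f$. At least $n-m$ of the indices remain uniform, because $\mathcal D_b$ depends only on $b$. With $H=\lceil q^{1-\alpha}\rceil$, inequality (4) gives

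$$\mathbb E\tilde R(f)\ge\Big(1-\frac mn\Big)\Big(1-\frac{36HL\log q}{q^{1-\alpha/2}}\Big)\Big(\frac12-\frac2q-9q^{-\alpha/2}\Big)=\frac12-o(1).$$

Some fixed choice of the indices attains at least this value.

For (b), choose $n$ distinct indices, which is possible since $s\le q$. With $H=\lceil s^{1-\alpha}\rceil$, inequality (4) gives

$$\tilde R(f)\ge\Big(1-\frac{36HL\log q}{n}\Big)\Big(\frac12-\frac2q-9s^{-\alpha/2}\Big)=\frac12-o(1),$$

because $HL\log q/n=\mathcal O(s^{-\alpha/2}\log^2q)$ and $C_2$ is large. □

### A.4 PROOF OF COROLLARY 1

The lower bounds are Theorem 3. The last row and the statement for $\epsilon=0$ are Theorem 1 with $\eta=1/4$. For the upper bound in the middle row, we cover the weights, as in Xiao et al. (2026).

Write each member of $\mathcal G_s(\kappa)$ as in (2), with hidden widths at most $s$. Round its normalized weights toward zero to multiples of $1/(48s\kappa)$. No row norm increases, and each layer changes by at most $1/(48\kappa)$ in $\|\cdot\|_{1,\infty}$. The function therefore changes by at most $1/8$ on $[-2,2]^q$. There are at most $3q^2$ possible positions for a weight, so the rounded class $\mathcal C$ satisfies $\log|\mathcal C|=\mathcal O(s\log(q\kappa))$.

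The learner returns a member of $\mathcal C$ with robust margin at least $7/8$ on all training examples. The rounded target is one such member. By a union bound, the probability that the output misses this margin on a set of measure greater than $t$ is at most $|\mathcal C|e^{-mt}$. Integrating over $t$,

$$\mathbb E\tilde R(f)\le\frac18+\frac{1+\log|\mathcal C|}{m}.$$

This is at most $1/4$ for some $m=\mathcal O(s\log(q\kappa))\le s^{1+\alpha}$. By Lemma 1, the output has a representation with $\mathsf W(f)\le\kappa\sqrt s\le s^{1/2+\alpha}$. □

## B OPEN PROBLEM

**Does the threshold grow with the depth of the target?** Our attack constrains the first two matrices of the learner's network, which gives the right exponent for three-layer targets. Deeper targets might force a factor $\sqrt q$ for each further layer. Our method would need a version of Lemma 2 for deeper networks.

**Is there a learning threshold for Euclidean attacks?** Theorem 2 determines the norm needed to represent a robust classifier. The certificates in Theorem 3 are too large in Euclidean norm to be forged at a radius that the target can withstand, so an $\ell_2$ analogue needs a different construction.
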